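# Sharp asymptotics of the outliers in the preconditioned 2d Stokes equation with viscosity $e^{f/\varepsilon}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the Taylor–Hood $\mathbb P_2$–$\mathbb P_1$ approximation, on the criss-cross mesh of a square, of the no-slip Stokes problem with viscous term $-\nabla\cdot(\mu\nabla u)$. The viscosity is $\mu=e^{f/\varepsilon}$, where $f$ is a fixed nondegenerate $C^2$ function with $N$ local minima. Let $\varepsilon\to0$ with $h=o(\sqrt\varepsilon)$, or with $h=o(\varepsilon)$ if $f$ has minima or saddles on the boundary. We prove that the Schur complement, preconditioned by the $\mu^{-1}$-weighted mass matrix, has exactly $N-1$ nonzero exponentially small eigenvalues, and we determine each of them up to a factor $1+o(1)$. When the minima have distinct heights, and so do the saddles, they obey an explicit law of Eyring–Kramers type. Saddles of equal height do not add up as they do for diffusions, and they can change the power of $\varepsilon$ in the prefactor. If moreover $h=O(\varepsilon)$, an explicit correction of rank $N-1$ reduces the condition number to $O(1/\varepsilon)$, and to $O(1)$ when all minima and saddles are interior.

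## 1 Introduction

In creeping flows of rock or ice, the viscosity depends exponentially on a smooth field such as the temperature, and so it ranges over many orders of magnitude. We study what this does to the spectrum of the preconditioned Stokes problem

$$-\nabla\cdot(\mu\nabla u)+\nabla p=g,\quad \nabla\cdot u=0\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega. \tag{1}$$

A mixed finite element method gives the saddle-point matrix, the standard preconditioner and the Schur complement

$$\mathcal A_h=\begin{bmatrix}A_h&B_h^T\\B_h&0\end{bmatrix},\qquad \mathcal B_h=\begin{bmatrix}A_h&0\\0&M_h\end{bmatrix}^{-1},\qquad S_h=B_hA_h^{-1}B_h^T,$$

where $M_h$ is the $\mu^{-1}$-weighted pressure mass matrix. Let $0=\lambda_0\le\lambda_1\le\cdots$ be the eigenvalues of $M_h^{-1}S_h$. The eigenvalues of $\mathcal B_h\mathcal A_h$ are $1$ and $\frac12(1\pm\sqrt{1+4\lambda_k})$, so the conditioning is decided by the small $\lambda_k$.

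Ferri, Giraudo, Loi, Kuchta and Serra-Capizzano [7] computed the generalized locally Toeplitz (GLT) symbols of $A_h$ and $B_h$ for Taylor–Hood elements. Their motivation is an experiment in which the condition number blows up with the viscosity contrast, while the iteration count grows much more slowly. This suggests that a few outliers are responsible, and one of them is easy to exhibit.

**Example 1 (a stiff strip).** Take the discontinuous case of [7, Example 1]: $\Omega=(-1,1)^2$, $\mu=\mu_1$ for $|x_1|<w_0$ and $\mu=\mu_0$ elsewhere, on a mesh fitted to the strip. Let $p=x_1/w_0$ in the strip and $p=\operatorname{sign}x_1$ outside. For every $v\in H^1_0(\Omega)^2$,

$$\int_\Omega p\,\nabla\cdot v=\frac1{w_0}\int_{|x_1|<w_0}x_2\,\partial_2v_1 .$$

By the Cauchy–Schwarz inequality, the Rayleigh quotient of $p$ gives $\lambda_1\le\mu_0/(3w_0(1-w_0)\mu_1)$. This outlier comes from two pockets of weak fluid that can exchange volume only through stiff fluid.

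We ask the following question. *For a smooth viscosity of high contrast, how many outliers are there, and what are their values?*

The estimates known to us do not answer it. Olshanskii and Reusken [15] proved robustness with respect to the jump for two subdomains. Grinevich and Olshanskii [8] obtained bounds independent of $h$, with constants depending on $\mu$, and the deterioration in practice is documented in [16]. For constant viscosity in narrow domains, coarse spaces and weighted pressure norms are studied in [6, 18]. Constructive bounds for weighted Korn and Poincaré–Lions constants are given in [5]. These works bound the ends of the spectrum, and they do not give asymptotic formulas for individual outliers.

### Weyl distributions and Eyring–Kramers laws

A Weyl distribution is unchanged when finitely many eigenvalues are moved, so the symbols of [7] cannot detect the outliers. The relevant theory is that of metastability. For scalar diffusion with weight $e^{-f/\varepsilon}$, the small eigenvalues are given by the Eyring–Kramers law, proved in [4, 9]. The corresponding conduction problem reduces to a resistor network with one resistor for each saddle of $f$ [3, 12]. For rigid discs suspended in a fluid of constant viscosity, Berlyand, Gorb and Novikov [1] approximated the dissipation rate by a network carrying Poiseuille, shear and squeeze flows. We use the network idea, and the same three flows appear below. Here they pass through the saddles of a smooth viscosity, and the operator of interest is nonlocal and of order zero.

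Let $\mu=e^{f/\varepsilon}$, where $f$ is nondegenerate and has $N$ local minima, and let the mesh resolve the minima and the saddles. These are assumptions (G) and (R) of Section 2. Theorem 4.1 identifies the outliers, up to a factor $1+o(1)$, with the eigenvalues of an explicit $N\times N$ matrix. If the minima and saddles are interior and have distinct heights, each outlier belongs to a minimum $m$ and a saddle $s$, and

$$\lambda=\frac{1+o(1)}{2\pi}\sqrt{\frac{\alpha\,\det\nabla^2f(m)}{\beta^3}}\;\frac{\mu(m)}{\mu(s)}, \tag{2}$$

where $-\alpha<0<\beta$ are the eigenvalues of $\nabla^2f(s)$.

In general the limiting object is not a resistor network. Suppose that $N=2$ and that the lowest connections between the minima are two interior saddles of equal height. For a diffusion, their contributions would add. Here the eigenvalue is larger by a factor of order $1/\varepsilon$, and it depends on the relative position of the saddles (Corollary 4.6). The stiff island between them moves as a piston.

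Section 2 fixes the setting and Section 3 collects the tools. The outliers are computed in Section 4. Section 5 treats the rest of the spectrum and the preconditioner, and Section 6 lists open problems.

## 2 Methodology and notation

We use the discretization of [7]. The domain $\Omega=(0,1)^2$ is divided into squares $K$ of side $h$, each cut into four triangles by its diagonals. The velocities in $V_h\subset H_0^1(\Omega)^2$ are piecewise quadratic, and the pressures in $Q_h$ are continuous and piecewise linear. On each triangle $\mu$ is replaced by its value at the barycentre, which gives $\mu_h=e^{f_h/\varepsilon}$ with $|f_h-f|\le Ch$. We identify finite element functions with their coefficient vectors and write

$$\|G\|_\mu^2=\int_\Omega\mu_h|G|^2,\qquad\|G\|_M^2=\int_\Omega\frac{|G|^2}{\mu_h},\qquad |p|_S=(p^TS_hp)^{1/2}=\sup_{v\in V_h}\frac{\int_\Omega p\,\nabla\cdot v}{\|\nabla v\|_\mu}.$$

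Matrices carry the Frobenius norm, $(\nabla v)_{ij}=\partial_jv_i$, and an additional subscript restricts the domain of integration.

Fix $f\in C^2(\mathbb R^2)$. A point $x\in\overline\Omega$ is *stationary* if $\nabla f(x)\cdot(x'-x)\ge0$ for all $x'\in\overline\Omega$. Around such a point we use orthonormal coordinates $(y_1,y_2)$ with axes $e_1,e_2$. On a side, $e_2$ is the inward normal.

**(G)** Every stationary point is of one of the following kinds:

- an interior point with invertible Hessian;
- a point of an open side with $\gamma:=\partial_2f>0$ and $\alpha:=|\partial_1^2f|>0$;
- a corner at which the derivatives $\gamma_1,\gamma_2$ along the two sides are positive.

This is a generic condition, and it makes the stationary set finite. The local minima of $f$ on $\overline\Omega$ are called *wells* and denoted by $m_1,\dots,m_N$. The *passes* are the interior saddles and the stationary side points with $\partial_1^2f<0$. The remaining stationary points are interior maxima.

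**(R)** $\varepsilon\to0$ and $h=o(\sqrt\varepsilon)$. If a well or a pass lies on $\partial\Omega$, then $h=o(\varepsilon)$.

The constants $c,C>0$ do not depend on $\varepsilon$ or $h$. Estimates are meant for small $\varepsilon$, and they are uniform in the vectors and functions involved. The method has three steps:

1. express $|p|_S$, which is nonlocal, through a local energy of $p$ and an auxiliary vector field $\psi$;
2. show that small energy forces $\psi$ to be close to a *homothety* $\Psi(x)=ax+b$, with $a\in\mathbb R$ and $b\in\mathbb R^2$, around each well;
3. compute the cost of changing from one homothety to another across a pass.

For a homothety we write $|\Psi|=|a|+|b|$.

## 3 Spectral analysis tools

### 3.1 A dual description of the Schur complement

The first lemma is a discrete weighted version of the classical planar duality between the inf-sup and Korn inequalities [10]. Let $\hat K$ be the union of the squares touching $K$, and put

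$$\operatorname{osc}(G)^2=\sum_K\Big(\max_K\mu_h\Big)\inf_{E\in\mathbb R^{2\times2}}\|G-E\|^2_{L^2(\hat K)}.$$

**Lemma 3.1.** *Let $p\in Q_h$.*

*(a) For every $\psi\in H^1(\Omega)^2$ we have $|p|_S\le\|\nabla\psi-pI\|_M$. In particular, every $\lambda_k$ is at most $2$.*

*(b) There is $\psi\in H^1(\Omega)^2$ such that $\sigma=\nabla\psi-pI$ satisfies*

$$\Big|\int_\Omega\sigma:G\Big|\le|p|_S\big(\|G\|_\mu+C\operatorname{osc}(G)\big)\qquad\text{for all }G\in L^2(\Omega)^{2\times2}. \tag{3}$$

*Proof.* For $v\in H_0^1(\Omega)^2$, the matrix $\operatorname{cof}\nabla v$ has rows $(\partial_2v_2,-\partial_1v_2)$ and $(-\partial_2v_1,\partial_1v_1)$. It has trace $\nabla\cdot v$ and norm $|\nabla v|$, and it is $L^2$-orthogonal to every $\nabla\psi$. This gives (a), and the bound on $\lambda_k$ follows with $\psi=0$.

Let $\mathcal N(G)$ be the norm in brackets in (3). The operator $\Pi$ of Lemma A.1 satisfies $\|\nabla\Pi v\|_\mu\le\mathcal N(\operatorname{cof}\nabla v)$. Hence

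$$\Big|\int pI:\operatorname{cof}\nabla v\Big|=\Big|\int p\,\nabla\cdot\Pi v\Big|\le|p|_S\,\mathcal N(\operatorname{cof}\nabla v).$$

By the Hahn–Banach theorem there is $\sigma\in L^2$ satisfying (3) such that $\sigma+pI$ is orthogonal to every $\operatorname{cof}\nabla v$. The rows of $\sigma+pI$ are then curl-free, so they are gradients. ∎

Taking $G=\sigma1_{\{f<t\}}$ in (3) gives

$$\|\sigma\|_{L^2(\{f<t\})}\le Ce^{(t+Ch)/2\varepsilon}|p|_S. \tag{4}$$

### 3.2 Sublevel sets

Let $H(x,x')$ be the infimum, over paths in $\overline\Omega$ from $x$ to $x'$, of the maximum of $f$ along the path. The function $H$ is continuous, and $H(x,x'')\le\max\{H(x,x'),H(x',x'')\}$. We say that $x$ *drains to* $x'$ if $H(x,x')=f(x)$. This relation is transitive.

At an interior pass we choose the axes so that $\nabla^2f=\operatorname{diag}(-\alpha,\beta)$ with $\alpha,\beta>0$.

**Lemma 3.2.** *Assume (G). Every point that is not a pass has a neighbourhood in $\overline\Omega$ all of whose points drain to a common well. Every pass $s$ has a neighbourhood $U_s$ and indices $s^+,s^-$, possibly equal, such that the points of $U_s$ with $\pm y_1\ge0$ drain to $m_{s^\pm}$. In particular $H(m_{s^+},m_{s^-})\le f(s)$.*

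*Proof.* By (G), a strictly descending segment starts at every point that is not a well. A minimizer of $f$ on the compact set of points to which $x$ drains is therefore a well. By transitivity, it suffices to drain each neighbourhood, or half-neighbourhood, to one point.

If $x$ is not stationary, there is a nearby point $x'$ such that $f$ has negative derivative along $[x,x']$. This persists when $x$ is perturbed. Near a well, $f$ decreases along segments towards the well. Near an interior maximum, it decreases along outward rays as far as a small connected level curve.

Near a pass, move parallel to $e_2$ down to the minimum of $f$ on that line. These minima form a $C^1$ curve through $s$, namely $\{\partial_2f=0\}$ or the side itself. On this curve $f$ is a strictly concave function of $y_1$ with maximum at $s$. Follow it to $y_1=\pm r$, with $r$ small and fixed. ∎

We use the Nečas inequality [14]: on a bounded connected Lipschitz domain $D$, we have $\|p-\bar p\|_{L^2(D)}\le C_D\|\nabla p\|_{H^{-1}(D)}$, where $\bar p$ is the mean of $p$. Here $H^{-1}$ is dual to the gradient norm, so $C_D$ is invariant under dilations. If $\sigma=\nabla\psi-pI$, then $\nabla p=-\nabla\cdot\operatorname{cof}\sigma$, and therefore

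$$\|p-\bar p\|_{L^2(D)}\le C_D\|\sigma\|_{L^2(D)}. \tag{5}$$

**Lemma 3.3.** *Let $F\subset\overline\Omega$ be compact, with $H<t$ on $F\times F$. For all $p\in L^2(\Omega)$ and $\psi\in H^1(\Omega)^2$ there is a homothety $\Psi=ax+b$ such that*

$$\|p-a\|_{L^2(F)}+\|\psi-\Psi\|_{L^2(F)}\le C_{F,t}\|\nabla\psi-pI\|_{L^2(\{f<t\})}.$$

*Proof.* On a convex subset of $\{f<t\}$, the estimate follows from (5) and the Poincaré inequality. The set $F$ lies in one component of $\{f<t\}$. It is thus covered by finitely many relatively open convex subsets of $\{f<t\}$ with connected union. The homotheties of two overlapping sets can be compared on the overlap, because all norms on the space of homotheties are equivalent. ∎

With $F=\overline\Omega$, Lemmas 3.1(b) and 3.3 show that $\lambda_1>0$.

## 4 The network structure of the outliers

Throughout this section we assume (G) and (R).

### 4.1 The limiting matrices

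Let $W=\operatorname{diag}(W_1,\dots,W_N)$ and $|a|_W^2=a^TWa$, where

$$\mu(m_i)\,W_i=\frac{2\pi\varepsilon}{\sqrt{\det\nabla^2f(m_i)}},\qquad\frac{\varepsilon}{\gamma}\sqrt{\frac{2\pi\varepsilon}{\alpha}},\qquad\frac{\varepsilon^2}{\gamma_1\gamma_2}$$

for an interior, side or corner well, respectively. Each pass $s$ has a width $w$, a centre $\bar s$ and a capacity $\kappa$:

| pass | $w$ | $\bar s$ | $\mu(s)\,\kappa$ |
|---|---|---|---|
| interior | $\sqrt{\varepsilon/\beta}$ | $s$ | $\sqrt{\alpha/\beta}$ |
| side | $\varepsilon/\gamma$ | $s+we_2$ | $\gamma^{-1}\sqrt{\alpha\varepsilon/(2\pi)}$ |

We also set $l=\sqrt{\varepsilon/\alpha}$ and $\omega=w^2/(l^2+2w^2)$. Note that $w\le Cl$ and $h=o(w)$.

Attach a homothety $\Psi_i=a_ix+b_i$ to each well. At the pass $s$, abbreviate $\Psi_\pm=\Psi_{s^\pm}$ and $a_\pm=a_{s^\pm}$, and define $\delta,d_1,d_2$ by

$$\Psi_+(x)-\Psi_-(x)=\delta\,(x-\bar s)+d_1e_1+d_2e_2 .$$

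The energy of the network and the symmetric $N\times N$ matrix $L$ are given by

$$\mathcal E_s=\kappa\,(w^2\delta^2+\omega d_1^2+d_2^2),\qquad\mathcal E(a,b)=\sum_s\mathcal E_s,\qquad a^TLa=\min_{b\in\mathbb R^{2N}}\mathcal E(a,b). \tag{6}$$

The three terms of $\mathcal E_s$ correspond to Poiseuille, squeeze and shear flow. We will use that

$$\varepsilon^{C}|\Psi_+-\Psi_-|^2\le\mu(s)\,\mathcal E_s\le C|\Psi_+-\Psi_-|^2. \tag{7}$$

**Theorem 4.1.** *Assume (G) and (R), and let $0=\nu_0\le\dots\le\nu_{N-1}$ be the eigenvalues of $W^{-1}L$. Then*

$$\lambda_k=(1+o(1))\,\nu_k=O(e^{-c/\varepsilon})\quad\text{for }1\le k\le N-1,\qquad\text{while}\qquad\varepsilon\log\lambda_N\to0.$$

No assumption is made on the heights of the wells or passes, and any choice of $s^\pm$ allowed by Lemma 3.2 may be used.

### 4.2 The local structure at a pass

Put $f_\perp(y_2)=\beta y_2^2/2$ on $\mathbb R$ for an interior pass, and $f_\perp(y_2)=\gamma y_2$ on $[0,\infty)$ for a side pass. Let

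$$f^0=f(s)-\tfrac12\alpha y_1^2+f_\perp,\qquad\Phi=\big(\tfrac12\alpha y_1^2+f_\perp\big)/\varepsilon .$$

By Taylor's formula, $f-f^0=o(\varepsilon\Phi)$ as $y\to0$. We shrink the sets $U_s$ so that their closures are disjoint and contain no other stationary point, and so that $|f-f^0|\le\varepsilon\Phi/8$ near $\overline{U_s}$.

Let $\theta(y_1)$ be the distribution function of the centred Gaussian of variance $l^2$. Let $\varrho(y_2)$ be the probability density proportional to $e^{-f_\perp/\varepsilon}$. The capacity was defined so that

$$\mu^0:=e^{f^0/\varepsilon}=\frac{\theta'}{\kappa\varrho}.$$

Under the probability measure $d\mathbb P=\theta'\varrho\,dy$, the variables $z_1=y_1/l$ and $z_2=(x-\bar s)\cdot e_2/w$ are independent, with mean $0$ and variance $1$. In these variables $\Phi$ equals $|z|^2/2$ or $z_1^2/2+z_2+1$. Thus $d\mathbb P\propto e^{-\Phi}dz$ does not depend on $\varepsilon$.

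**The trial pair.** Define

$$p_s=a_-+\delta\theta+(1-\omega)d_1\theta',$$
$$\psi_s=\Psi_-+\theta\,(\Psi_+-\Psi_-)+\theta'\,\big(l^2\delta\,e_1+(1-2\omega)d_1wz_2\,e_2\big).$$

Using $\theta''=-y_1\theta'/l^2$ and $1-2\omega=\omega l^2/w^2$, we find

$$\nabla\psi_s-p_sI=\theta'\,\Xi,\qquad\Xi=\begin{bmatrix}\omega d_1&0\\ d_2+w\delta z_2-\omega\frac lw d_1z_1z_2&-\omega d_1\end{bmatrix}.$$

The functions $1$, $z_2$ and $z_1z_2$ are orthonormal for $\mathbb P$, and $\omega(2+l^2/w^2)=1$. Hence

$$\kappa\int|\Xi|^2\,d\mathbb P=\mathcal E_s. \tag{8}$$

**The test field.** Let $u=\varrho$ for an interior pass and $u=(y_2/w)\varrho$ for a side pass. In both cases $u'=-z_2\varrho/w$ and $\int u\,dy_2=1$. Set

$$G[\varrho,u]=\kappa\begin{bmatrix}\omega d_1u&0\\ d_2\varrho+(\omega d_1y_1-w^2\delta)u'&-\omega d_1u\end{bmatrix}.$$

For arbitrary profiles $\varrho(y_2)$ and $u(y_2)$, this field has zero trace and divergence-free rows. For our profiles it equals $\kappa\varrho\,\Xi$ at an interior pass. At a side pass it equals $\kappa\varrho\,(\Xi+\omega d_1z_2\operatorname{diag}(1,-1))$, and there $\omega\to0$.

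Fix a small $r$, and then a much smaller $r'$, so that the box $\{|y_1|\le r,\ |y_2|\le r'\}\cap\overline\Omega$ lies in $U_s$ and

$$f<f(s)\quad\text{on}\quad F^\pm=\{r/2\le\pm y_1\le r,\ |y_2|\le r'\}\cap\overline\Omega.$$

Let $\chi(y_1)$ and $\zeta(y_2)$ be smooth cutoffs supported in $[-r,r]$ and $[-r',r']$, equal to $1$ on the middle halves. Put

$$G^0=G[\zeta\varrho,\zeta u],\qquad G_s=\chi G^0 .$$

We have $G^0e_2=0$ on $\partial\Omega$ near $s$, because $u(0)=0$ at a side pass. For a homothety $\Psi=ax+b$ we also have $\nabla\cdot((G^0)^T\Psi)=a\operatorname{tr}G^0=0$. The flux

$$J(\Psi)=\int\Psi\cdot G^0e_1\,dy_2$$

is therefore independent of $y_1$.

For a function $\varphi$, let $\varphi^*$ be the function equal on each triangle to the supremum of $|\varphi|$ there.

**Lemma 4.2.** *The following estimates hold uniformly in $\Psi_\pm$.*

*(i) Each of $\|\nabla\psi_s-p_sI\|^2_{M,U_s}$, $\|G_s\|_\mu^2$ and $J(\Psi_+-\Psi_-)$ equals $(1+o(1))\mathcal E_s$.*

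*(ii) $h^2\|(1_{U_s}\nabla p_s)^*\|_M^2+\operatorname{osc}(G_s)^2=o(1)\,\mathcal E_s$.*

*(iii) At points of $U_s\cap\{\pm y_1\ge0\}$ outside a fixed neighbourhood of $s$,*
$$|\psi_s-\Psi_\pm|+|p_s-a_\pm|\le e^{-c/\varepsilon}(\mu\,\mathcal E_s)^{1/2}.$$

*Proof.* A displacement of size $O(h)$ changes $z$ by $o(1)$. It changes $f$ by $O(h|y|+h^2)$ at an interior pass and by $O(h)$ at a side pass. By (R), it therefore changes $\log\mu$, $\log\theta'$, $\log\varrho$ and $\Phi$ by $o(1)(1+\Phi)$. In particular,

$$|\log(\mu_h/\mu^0)|\le(1+\Phi)/4\ \text{ near }\overline{U_s},\qquad\mu_h/\mu^0\to1\ \text{ locally uniformly in }z.$$

The first two quantities in (i) are

$$\kappa\int_{U_s}|\Xi|^2\frac{\mu^0}{\mu_h}\,d\mathbb P\qquad\text{and}\qquad\kappa\int\Big|\frac{G_s}{\kappa\varrho}\Big|^2\frac{\mu_h}{\mu^0}\,d\mathbb P .$$

Both $|\Xi|$ and $|G_s|/(\kappa\varrho)$ are at most $C(\mathcal E_s/\kappa)^{1/2}(1+|z|)^2$. The claim follows from (8) by dominated convergence, since the additional diagonal term at a side pass has energy $O(\omega)\mathcal E_s$. Without the cutoff $\zeta$, the flux at $y_1=0$ is

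$$\kappa\omega d_1^2\int u\,dy_2+\kappa\int(d_2+w\delta z_2)^2\varrho\,dy_2=\mathcal E_s,$$

and the cutoff causes an exponentially small relative error.

For (ii), differentiation gives

$$|\nabla p_s|\le\frac Cw\Big(\frac{\mathcal E_s}{\kappa}\Big)^{1/2}(1+|z|)\,\theta',\qquad|\nabla G_s|\le\frac Cw(\kappa\mathcal E_s)^{1/2}(1+|z|)^3\varrho .$$

By the displacement estimates, both terms in (ii) are at most $C(h/w)^2\,\mathcal E_s\int(1+|z|)^6e^{\Phi/2}d\mathbb P$, and $h/w\to0$.

In (iii), the Gaussian tail bound shows that the left side is at most $\varepsilon^{-C}(\mu(s)\mathcal E_s)^{1/2}e^{-z_1^2/2}$. Moreover $\mu(s)e^{-z_1^2}/\mu\le e^{-7\Phi/8}$, and $\Phi\ge c/\varepsilon$ at the points considered. ∎

### 4.3 From the network to the Schur complement

By Lemma 3.2, we can cover $\overline\Omega$ by finitely many relatively open sets $U_j$. They consist of the sets $U_s$ and of sets that drain to one well each. We arrange that every well and every pass lies in the closure of only one of them. Let $\{\phi_j\}$ be a smooth subordinate partition of unity, independent of $\varepsilon$.

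For $x\in U_j$, let the label $\iota_j(x)$ be the index of the well assigned to $U_j$. On $U_s$ the label is $s^+$ for $y_1\ge0$ and $s^-$ for $y_1<0$. We claim that

$$H(m_{\iota_j(x)},m_{\iota_k(x)})\le f(x)-c\qquad\text{for }x\in\operatorname{supp}\phi_j\cap\operatorname{supp}\phi_k,\quad j\ne k. \tag{9}$$

Indeed, all points near such an $x$ drain to all the wells that $\iota_j$ and $\iota_k$ assign near $x$. This needs an argument only if $x\in U_s$ and $y_1=0$. In that case $x\ne s$, so $f(x)>f(s)\ge H(m_{s^+},m_{s^-})$, and nearby points drain to both wells. Since $x$ is not a well, some nearby point is strictly lower than $x$. This gives (9) near $x$, and compactness gives a uniform $c$.

Fix $\eta>0$ with $4\eta<H(m_i,m_{i'})-f(m_i)$ for all $i\ne i'$. Let $D_i$ be the intersection of $\overline\Omega$ with a closed disc centred at $m_i$. We take it so small that $f<f(m_i)+\eta$ on $D_i$, and that near $D_i$ only the function $\phi_j$ belonging to $m_i$ is nonzero. Laplace's method, with the displacement estimates used in Lemma 4.2, gives

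$$\int_{D_i}\mu_h^{-1}=(1+o(1))\,W_i. \tag{10}$$

Given $a\in\mathbb R^N$, let $b$ be the minimizer of least norm in (6), which is linear in $a$. Let $(p_j,\psi_j)$ be $(p_s,\psi_s)$ on $U_s$, and $(a_i,\Psi_i)$ on any other set of the cover with label $i$. Put

$$p=\sum_j\phi_jp_j,\qquad\psi=\sum_j\phi_j\psi_j,$$

and let $Za\in Q_h$ be the nodal interpolant of $p$. The map $Z$ is linear, $Za=a_i$ on $D_i$, and $Z\mathbf 1=1$.

**Proposition 4.3.** $|Za|_S^2\le(1+o(1))\,a^TLa$ *for all $a\in\mathbb R^N$.*

*Proof.* Let $R(x)$ be the sum of $|\psi_j-\psi_k|+|p_j-p_k|$ over the pairs $j\neq k$ with $x\in\operatorname{supp}\phi_j\cap\operatorname{supp}\phi_k$. By (9) and Lemma 4.2(iii),

$$R\le e^{-c/\varepsilon}\mu^{1/2}\,\Gamma,\qquad\Gamma=\mathcal E^{1/2}+\sum_{i\ne i'}e^{-H(m_i,m_{i'})/2\varepsilon}|\Psi_i-\Psi_{i'}| .$$

Since $\sum_j\nabla\phi_j=0$,

$$|\nabla\psi-pI|\le\sum_s\phi_s|\nabla\psi_s-p_sI|+CR,\qquad|\nabla p|\le\sum_s\phi_s|\nabla p_s|+CR .$$

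Also $|p-Za|\le Ch(\nabla p)^*$. The sets $U_s$ are disjoint, so Lemma 4.2(i) and (ii) show that $\sigma=\nabla\psi-(Za)I$ satisfies

$$\|\sigma\|_M\le(1+o(1))\,\mathcal E^{1/2}+e^{-c_1/\varepsilon}\,\Gamma \tag{11}$$

for some $c_1>0$. Apply Lemma 3.3 with $F=D_i\cup D_{i'}$ and $t=H(m_i,m_{i'})+c_1$. As $\psi=\Psi_i$ on $D_i$, we obtain

$$|\Psi_i-\Psi_{i'}|\le Ce^{(t+Ch)/2\varepsilon}\|\sigma\|_M .$$

The last term of (11) is thus $o(1)(\mathcal E^{1/2}+\|\sigma\|_M)$, and it can be absorbed. Lemma 3.1(a) concludes the proof. ∎

### 4.4 From the Schur complement to the network

For $p\in Q_h$, let $\mathbf a(p)\in\mathbb R^N$ be the vector of the $\mu_h^{-1}$-weighted means of $p$ over the sets $D_i$. Then $\mathbf a(Za)=a$.

**Proposition 4.4.** *For all $p\in Q_h$, with $a=\mathbf a(p)$,*

$$a^TLa\le(1+o(1))\,|p|_S^2, \tag{12}$$

$$\Big\|p-\sum_ia_i1_{D_i}\Big\|_M\le e^{\eta/\varepsilon}|p|_S+o(1)\,|a|_W. \tag{13}$$

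*Proof.* Take $\psi$ and $\sigma$ from Lemma 3.1(b). Let $b_i$ be the mean of $\psi-a_ix$ over $D_i$, and put $\Psi_i=a_ix+b_i$. If $F$ is a fixed compact set and $H(\cdot,m_i)<t$ on $F\cup D_i$, then

$$\|p-a_i\|_{L^2(F)}+\|\psi-\Psi_i\|_{L^2(F)}\le e^{t/2\varepsilon}|p|_S. \tag{14}$$

To see this, apply Lemma 3.3 and (4) to $F\cup D_i$ with a slightly smaller $t$. Replacing the resulting homothety by $\Psi_i$ costs a factor $\varepsilon^{-C}$, because by (10) the density that defines $a_i$ is at most $C\varepsilon^{-2}$. The margin in $t$ absorbs this factor.

Build the fields $G_s$ from these homotheties. Since $G_s$ has zero trace, integration by parts gives

$$\int\sigma:G_s=\int\nabla\psi:G_s=-\int\chi'\,\psi\cdot G^0e_1 .$$

The last integrand is supported in $F^+\cup F^-$. If $\psi$ is replaced by $\Psi_\pm$ on $F^\pm$, the right side becomes $J(\Psi_+-\Psi_-)$. The set $F^\pm$ drains to $m_{s^\pm}$ and lies strictly below the level $f(s)$. For $s^+\ne s^-$, (14) therefore applies with some $t<f(s)$, and the replacement error is at most

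$$\varepsilon^{-C}(\kappa\mathcal E_s)^{1/2}e^{t/2\varepsilon}|p|_S=o(1)\,\mathcal E_s^{1/2}|p|_S .$$

For $s^+=s^-$ we have $G_s=0$ and $\mathcal E_s=0$. Now use (3) with $G=\sum_sG_s$, whose terms have disjoint supports. Lemma 4.2 gives

$$(1-o(1))\,\mathcal E(a,b)\le(1+o(1))\,|p|_S\,\mathcal E(a,b)^{1/2},$$

which implies (12).

Every point $x$ that is not a well drains to a well $m_i$ with $f(m_i)<f(x)$. It thus has a compact neighbourhood $F$ with

$$f(m_i)<\min_Ff,\qquad H(\cdot,m_i)<\min_Ff+\eta\ \text{ on }F\cup D_i .$$

Finitely many such sets cover the complement of $\bigcup_iD_i$. On each of them, (14) gives $\|p-a_i\|_{M,F}\le e^{(\eta+Ch)/2\varepsilon}|p|_S$, and moreover $\|a_i\|^2_{M,F}=o(1)W_ia_i^2$. The first of these bounds also holds with $F=D_i$. Summing proves (13). ∎

### 4.5 Spectral analysis of $M_h^{-1}S_h$

*Proof of Theorem 4.1.* By (10), $\|Za\|_M\ge(1-o(1))|a|_W$. Proposition 4.3 and the min-max theorem give $\lambda_k\le(1+o(1))\nu_k$ for $k<N$. A pass with $s^+\ne s^-$ satisfies $f(s)>f(m_{s^\pm})+4\eta$. Taking $b=0$ in (6) and using (7), we get $\nu_{N-1}\le e^{-4\eta/\varepsilon}$.

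Let $E_k$ be the span of the eigenvectors belonging to $\lambda_0,\dots,\lambda_k$. On $E_{N-1}$ we have $|p|_S\le2e^{-2\eta/\varepsilon}\|p\|_M$. Hence (10) and (13) yield

$$\Big\|p-\sum_i\mathbf a_i(p)1_{D_i}\Big\|_M=o(1)\|p\|_M,\qquad|\mathbf a(p)|_W=(1+o(1))\|p\|_M\qquad(p\in E_{N-1}). \tag{15}$$

So $\mathbf a(E_k)$ has dimension $k+1$. On this space, (12) gives $a^TLa\le(1+o(1))\lambda_k|a|_W^2$, and therefore $\nu_k\le(1+o(1))\lambda_k$.

Finally, on $\ker\mathbf a$, which has codimension $N$, (13) reads $\|p\|_M\le e^{\eta/\varepsilon}|p|_S$. Thus $e^{-2\eta/\varepsilon}\le\lambda_N\le2$, and $\eta$ can be taken arbitrarily small. ∎

Since $\lambda_1>0$, the kernel of $L$ consists of the constant vectors. Hence the graph whose vertices are the wells, and whose edges $\{s^-,s^+\}$ are the passes, is connected.

Suppose that the wells have distinct heights, and that the passes do too. Insert the edges in order of increasing height, and call a pass *merging* if it joins two different components. There are $N-1$ merging passes, and they form a spanning tree. For a merging pass $s$, let $m(s)$ be the higher of the lowest wells of the two components. This is the usual pairing in metastability [4, 9].

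**Corollary 4.5.** *Assume (G) and (R), and let the wells have distinct heights and the passes have distinct heights. Then $\lambda_1,\dots,\lambda_{N-1}$ are, in some order, the numbers*

$$(1+o(1))\,\frac{\kappa_sw_s^2}{W_{m(s)}},\qquad s\text{ merging}.$$

*If $s$ and $m(s)$ are interior, this is formula (2).*

*Proof.* The ends of a non-merging pass are joined by strictly lower merging passes. By (7), its energy is $o(1)$ times the sum of theirs. On a tree, $b$ can be chosen so that every $d_1$ and $d_2$ vanishes. Therefore

$$a^TLa=(1+o(1))\sum_{s\text{ merging}}\kappa_sw_s^2\,(a_{s^+}-a_{s^-})^2 .$$

Let $\xi_s$ be the indicator vector of the component containing $m(s)$ just before $s$ is inserted. Every other edge leaving this component is higher than $s$, and every other well in it is higher than $m(s)$. Thus the sum above, evaluated at $\xi_s$, concentrates on the edge $s$, while $|\xi_s|_W^2$ concentrates on the well $m(s)$. Similarly, $|\mathbf 1|_W^2$ concentrates on the lowest well. All these edges and wells are distinct.

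It follows that $\mathbf 1$ and the $\xi_s$ form a basis. In this basis the two forms equal, up to factors $1+o(1)$, diagonal forms whose entries at $\xi_s$ are $\kappa_sw_s^2$ and $W_{m(s)}$. The claim follows from Theorem 4.1. ∎

For an interior pass, put $K_s=\kappa_s\big(\frac{\alpha}{2\alpha+\beta}e_1e_1^T+e_2e_2^T\big)$.

**Corollary 4.6.** *Assume (G), (R) and $N=2$. Suppose that the lowest passes joining the two wells are exactly two interior passes $s,s'$, of equal height. Then*

$$\lambda_1=(1+o(1))\Big(\frac1{W_1}+\frac1{W_2}\Big)\,(s-s')^T\big(K_s^{-1}+K_{s'}^{-1}\big)^{-1}(s-s').$$

*Proof.* Let $\Psi=\Psi_1-\Psi_2$. A homothety is determined by its values at two points, so

$$\Psi(s)^TK_s\Psi(s)+\Psi(s')^TK_{s'}\Psi(s')\ge c\,|\Psi|^2/\mu(s).$$

The other terms of $\mathcal E$ are the two Poiseuille terms and the energies of higher passes. They are $o(1)$ times the left side. It remains to minimize the left side under the constraint $\Psi(s)-\Psi(s')=(a_1-a_2)(s-s')$, and to apply Theorem 4.1. ∎

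**Example 2 (a piston).** The eigenvalues are invariant under translations and dilations of the square. Take $\Omega=(-2,2)^2$ and $f=(|x|^2-1)^2+x_2^2$. The wells are $(\pm1,0)$, with $f=0$ and $\det\nabla^2f=16$. The passes are $(0,\pm1/\sqrt2)$, with $f=3/4$, $\alpha=2$ and $\beta=4$. Both join the two wells, because $f\ge3/4$ on $\{x_1=0\}$. The only other stationary point is the local maximum at the origin. For $h=o(\sqrt\varepsilon)$, Corollary 4.6 gives

$$\lambda_1=(1+o(1))\,\frac{2\sqrt2}{\pi\varepsilon}\,e^{-3/(4\varepsilon)}.$$

Adding the two conductances $\kappa w^2$, as in a resistor network, would give $\frac{\sqrt2}{\pi}e^{-3/(4\varepsilon)}$. This is too small by the factor $2/\varepsilon$.

## 5 The remaining spectrum and a two-level preconditioner

When the viscosity varies by a bounded factor across each element, the bound on $\lambda_N$ improves. The proof combines a Whitney-type localization of the Nečas inequality, as in [18], with a Lyapunov-type estimate, as in [5, 13].

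**Theorem 5.1.** *Assume (G) and $h\le C_0\varepsilon$. For small $\varepsilon$ we have $\lambda_N\ge c\,\varepsilon$. If all stationary points are interior, then $\lambda_N\ge c$. The constant $c$ depends only on $f$ and $C_0$.*

*Proof.* Now $\mu_h$ is comparable to $\mu$, and we write $\|q\|^2=\int|q|^2/\mu$. Let $p\in Q_h$. Since $\operatorname{osc}(G)\le C\|G\|_\mu$, the choice $G=\sigma/\mu_h$ in (3) gives $\|\sigma\|\le C|p|_S$.

*Step 1: smoothing.* The function $r=\varepsilon/(|\nabla f|+\sqrt\varepsilon)$ is Lipschitz, uniformly in $\varepsilon$. So $\overline\Omega$ has a cover of bounded overlap by axis-parallel squares, centred at points $x_j\in\overline\Omega$ and of side $c\,r(x_j)$, with a partition of unity satisfying $|\nabla\varphi_j|\le C/r$ [11, §1.4]. Each square meets $\Omega$ in a rectangle of aspect ratio at most $2$, on which $\mu$ varies by a bounded factor.

Let $\bar p_j$ be the mean of $p$ on this rectangle, and put $q=\sum_j\bar p_j\varphi_j$. Then $q-p=\sum_j(\bar p_j-p)\varphi_j$ and $\nabla q=\sum_j(\bar p_j-p)\nabla\varphi_j$. By (5),

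$$\|p-q\|+\|r\nabla q\|\le C|p|_S. \tag{16}$$

*Step 2: reduction to the stationary points.* Let $\tau$ be the distance to the stationary set, and let $\mathbf n$ be the outer normal. There is a smooth vector field $Y$ with

$$|Y|\le C\tau,\qquad Y\cdot\nabla f\ge c\tau^2,\qquad Y\cdot\mathbf n\ge0\ \text{ on }\partial\Omega .$$

Indeed, take $Y=(y_1,y_2)$ near a well, $(-y_1,y_2)$ near a pass and $(-y_1,-y_2)$ near an interior maximum. Near any other point take $Y=x-x'$, with $x'$ as in Lemma 3.2. Then patch these fields with a partition of unity.

Put $X=\varepsilon Y/(\tau^2+\varepsilon)$ and $\tilde r=\varepsilon/\sqrt{\tau^2+\varepsilon}$. Then $|X|\le C\tilde r$ and

$$-\mu\,\nabla\cdot(X/\mu)=\frac{X\cdot\nabla f}{\varepsilon}-\nabla\cdot X\ge\frac{c\tau^2-C\varepsilon}{\tau^2+\varepsilon}.$$

Multiply by $q^2/\mu$ and integrate by parts. The boundary term has the favourable sign, so for some fixed $T$,

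$$\|q\|\le C\|\tilde r\nabla q\|+C\sum_{x_*\text{ stationary}}\|q\|_{B(x_*,T)}. \tag{17}$$

Here $B(x_*,T)$ is the intersection of $\Omega$ with the axis-parallel square of centre $x_*$ and half-side $T\sqrt\varepsilon$.

*Step 3: the stationary points.* For fixed $t$, the weight $1/\mu$ on $B(x_*,t)$ is within a factor $C_t$ of a multiple of $e^{-\nabla f(x_*)\cdot x/\varepsilon}$. This is a product of monotone functions of one variable. For a nonincreasing weight $\rho$ on $[0,\ell]$, the Cauchy–Schwarz inequality gives $\int|q-q(0)|^2\rho\le\ell^2\int|q'|^2\rho$. Tensorizing, and writing $\bar q$ for the $\mu^{-1}$-weighted mean on $B(x_*,t)$, we obtain

$$\|q-\bar q\|_{B(x_*,t)}\le C_t\|\tilde r\nabla q\|. \tag{18}$$

If $x_*$ is not a well, there is a unit vector $e$ with $\partial_ef(x_*)=0$ and $\partial_e^2f(x_*)<0$. It is tangent to $\partial\Omega$ if $x_*\in\partial\Omega$. Translation by $t\sqrt\varepsilon\,e$ maps $B(x_*,T)$ into $B(x_*,T+t)$, and multiplies the weight by at least $e^{ct^2-CTt}$. Using (18) on the larger set gives

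$$\|q\|_{B(x_*,T)}\le C_t\|\tilde r\nabla q\|+e^{(CTt-ct^2)/2}\|q\| .$$

For large fixed $t$, the last term is absorbed in (17).

At each well we require $\bar q=0$ on $B(m_i,T)$. These are $N$ linear conditions on $p$. Under them, (17) and (18) give $\|q\|\le C\|\tilde r\nabla q\|$.

We always have $\tilde r\le\sqrt\varepsilon\le Cr/\sqrt\varepsilon$. If all stationary points are interior, then $|\nabla f|\le C\tau$, and so $\tilde r\le Cr$. Both claims now follow from (16) and the min-max theorem. ∎

The matrices $Z$ and $L$ are built from $f$, $\varepsilon$ and the mesh, without any solve with $A_h$. Following the subspace correction framework [19], we replace $M_h^{-1}$ by

$$\widehat S_h^{-1}=M_h^{-1}+ZL^\dagger Z^T,$$

where $L^\dagger$ is the pseudo-inverse.

**Theorem 5.2.** *Under (G) and (R), the nonzero eigenvalues of $\widehat S_h^{-1}S_h$ lie in*

$$\big[(1-o(1))\,\lambda_N/6,\ \ 3+o(1)\big].$$

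*If also $h\le C_0\varepsilon$, the ratio of the largest to the smallest is $O(1/\varepsilon)$. It is $O(1)$ when all stationary points are interior.*

*Proof.* A function $p'\in\ker\mathbf a$ is $M$-orthogonal to every $1_{D_i}$. By (15), its projection on $E_{N-1}$ has norm $o(1)\|p'\|_M$. Hence $|p'|_S^2\ge(1-o(1))\lambda_N\|p'\|_M^2$. Define

$$[p]^2=\min\{\|p'\|_M^2+a^TLa:\ p=p'+Za\}.$$

Lemma 3.1(a) and Proposition 4.3 give $|p|_S^2\le(3+o(1))[p]^2$.

Conversely, choose $a=\mathbf a(p)$. Then $p'=p-Za$ lies in $\ker\mathbf a$, and Propositions 4.3 and 4.4 give $|p'|_S\le(2+o(1))|p|_S$. Since $\lambda_N\le2$,

$$[p]^2\le(1+o(1))\Big(1+\frac4{\lambda_N}\Big)|p|_S^2\le\frac{6+o(1)}{\lambda_N}\,|p|_S^2 .$$

Recall that $Z\mathbf 1=1$ and $\ker L=\mathbb R\mathbf 1$. On functionals that annihilate the constants, the dual forms of $[\cdot]^2$ and $|\cdot|_S^2$ are therefore $\widehat S_h^{-1}$ and $S_h^\dagger$. This proves the inclusion, and Theorem 5.1 gives the rest. ∎

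## 6 Conclusions

For viscosities $e^{f/\varepsilon}$ satisfying (G), on meshes satisfying (R), we have counted the exponentially small eigenvalues left by the standard Stokes preconditioner and computed each of them to leading order. There is one for every well beyond the first. When $h=O(\varepsilon)$ as well, the same network yields a preconditioner whose condition number is at most logarithmic in the viscosity contrast. Several questions remain open.

- We treated the viscous term $-\nabla\cdot(\mu\nabla u)$ of [7]. The explicit fields of Section 4.2 are specific to it, and the prefactors for the symmetric gradient are not determined here.
- Lemma 3.1 is planar, so three dimensions require another argument.
- We have not shown that (R) is necessary, nor that the factor $\varepsilon$ in Theorem 5.1 is attained.
- The results are asymptotic for fixed $f$ and come without a rate. Their accuracy at realistic contrasts has not been tested numerically.

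## Appendix A. A local Fortin operator on the criss-cross mesh

The construction follows the macroelement technique of [2].

**Lemma A.1.** *There is a linear map $\Pi:H_0^1(\Omega)^2\to V_h$ such that $\int_\Omega q\,\nabla\cdot(v-\Pi v)=0$ for all $q\in Q_h$ and, for every square $K$,*

$$\|\nabla(v-\Pi v)\|_{L^2(K)}\le C\inf_{E\in\mathbb R^{2\times2}}\|\nabla v-E\|_{L^2(\hat K)}.$$

*Proof.* Denote the infimum by $e_K$. The piecewise linear Scott–Zhang interpolant $\Pi_0$ [17] is local, preserves zero boundary values and reproduces affine functions. It satisfies

$$h^{-1}\|v-\Pi_0v\|_{L^2(K)}+\|\nabla(v-\Pi_0v)\|_{L^2(K)}\le Ce_K .$$

Obtain $\Pi_1v$ by adding vector multiples of the quadratic bubbles of the interior sides of the squares, so that $v-\Pi_1v$ has zero mean on every side. By the trace inequality, $\Pi_1$ satisfies the same estimate. Moreover $\int_K\nabla\cdot(v-\Pi_1v)=0$.

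Let $P_0$ be the centre of $K$, let $P_1,\dots,P_4$ be its corners, and let $\varphi_0,\dots,\varphi_4$ be the corresponding hat functions. The fields $v_j=\varphi_0\varphi_j\,(P_j-P_0)$ belong to $V_h$ and are supported in $K$. On the support of $v_j$ we have $(P_j-P_0)\cdot\nabla\varphi_k=\delta_{jk}$, so

$$\int_K\varphi_k\,\nabla\cdot v_j=-\delta_{jk}\int_K\varphi_0\varphi_j,\qquad1\le j,k\le4 .$$

On $K$, set

$$\Pi v=\Pi_1v-\sum_{j=1}^4\frac{\int_K\varphi_j\,\nabla\cdot(v-\Pi_1v)}{\int_K\varphi_0\varphi_j}\;v_j .$$

Then $\nabla\cdot(v-\Pi v)$ is orthogonal on $K$ to $1,\varphi_1,\dots,\varphi_4$, which span $Q_h|_K$. The coefficients in the sum are at most $Ce_K/h$, and $\|\nabla v_j\|_{L^2(K)}\le Ch$. This gives the estimate. ∎
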